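# Essential Singularities in the Phase Diagram of Weakly Biased 1-in-3 Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random 1-in-3 SAT with mean connectivity $\gamma$ and negation probability $\epsilon=(1-b)/2$, in the limit of small bias $b>0$. Raymond, Sportiello and Zdeborová located its satisfiability threshold at $\gamma_{\rm uc}=1/(1-b^2)$. They found numerically that the replica-symmetric stability line merges with this threshold at $\epsilon\approx0.33$. We prove that for small $b$ the two lines are distinct, at a distance $\exp(-(c_0+o(1))/b)$ with $c_0=\pi^2/(2\sqrt3)$. Gibbs uniqueness on the limiting tree ends at a distance $\exp(-(c_0/2+o(1))/b)$ from the threshold. The uniform measure on solutions is replica symmetric before the uniqueness line and is not replica symmetric after the stability line. Its behaviour between these two lines is left open.

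## I. Introduction and motivation

A random constraint satisfaction problem may undergo several transitions before it becomes unsatisfiable. Gibbs uniqueness is lost, the replica-symmetric (RS) solution of the cavity equations becomes unstable, and typical pairs of variables become correlated. Few of these transitions have been located rigorously. In random 2-SAT, uniqueness lasts up to the satisfiability threshold [4]. In $K$-SAT at large $K$, the uniqueness threshold is known asymptotically [3], and so is the onset of pair correlations [6].

Biased 1-in-3 SAT was introduced by Raymond, Sportiello and Zdeborová [1]. Extending [2], they showed that its threshold is $1/(4\epsilon(1-\epsilon))$ for negation probabilities $0.2727\le\epsilon\le1/2$, and that a linear-time algorithm works up to it. Their population dynamics indicated that the RS solution stays stable up to the threshold when $\epsilon>0.33\pm0.02$. For somewhat smaller $\epsilon$ they saw an unstable region inside the easy phase, and singled it out for further study.

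We ask how close to the threshold replica symmetry really extends when $\epsilon$ is near $1/2$. An elementary contraction argument covers only $\gamma<1$, which leaves a gap of order $(1-2\epsilon)^2$. We show that this gap can be made exponentially small in $1/(1-2\epsilon)$, and no smaller.

### A. The model

An instance has $N$ variables $x_i\in\{0,1\}$ and a Poisson number of clauses, of mean $\gamma N/3$. Each clause takes a uniform ordered triple of distinct variables, and is satisfied when exactly one of its literals is true. Each occurrence has an independent sign $J$, equal to $-1$ (negated) with probability $\epsilon$. This is the ensemble of [1], up to $o(1)$ in total variation. We put

$$b=1-2\epsilon,\qquad \gamma_{\rm uc}=\frac1{1-b^2},\qquad \gamma=(1-\delta)\gamma_{\rm uc},\qquad 0<\delta<1 .$$

Brackets $\langle\cdot\rangle$ denote averages over uniform solutions. Let $Q=N^{-2}\sum_{i,i'}{\rm Cov}(x_i,x_{i'})^2$, with $Q=0$ for an unsatisfiable instance. *Replica symmetry* means $\mathbb EQ\to0$.

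We use one result of [1] (Sec. II A and App. A), and only in the second half of Theorem 2. For $0.2727\le\epsilon\le1/2$ and $\gamma<\gamma_{\rm uc}$, the short-clause heuristic finds a solution with probability bounded away from zero.

A typical neighbourhood in the formula is a Poisson tree. *Gibbs uniqueness* means that the largest effect of a feasible boundary condition at depth $d$ on the root marginal vanishes as $d\to\infty$.

Let $H$ and $h$ be the log-odds of a variable and of a literal in their subtree, and let $\ell(h,h')=\ln(e^h+e^{h'})$. The RS equations are the identities in law

$$H=-\sum_{i=1}^nJ_iy_i,\qquad y=\ell(h,h'),\qquad h=JH,\tag{1}$$

with $n\sim{\rm Poisson}(\gamma)$ and all variables on each right side independent. A law of $H$ on $\mathbb R$ that solves (1) is a *fixed point*. For $j=1,2$ define

$$T_jf(y)=2\gamma\,\mathbb E\big[p^jf(\ell(h,h'))\big],\qquad h=J_0(H-Jy),\qquad p=\frac{e^h}{e^h+e^{h'}}.\tag{2}$$

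Then $T_j^d1(y)=(2\gamma)^d\,\mathbb E|\partial y_d/\partial y|^j$ along a path of $d$ clauses. The stability parameter of [1] is $\bar\lambda=\limsup_d(\mathbb E\,T_2^d1(y))^{1/d}$, with $y$ distributed as in (1).

### B. Main results and the paper organization

Let $c_0=\pi^2/(2\sqrt3)=2.849\ldots$

**Theorem 1 (the tree).** *For every $\eta\in(0,1)$ there is $b_0>0$ such that, for $0<b<b_0$ and $0<\delta<1$, fixed points exist and the following hold.*

*(a) Gibbs uniqueness holds if $\delta\ge e^{-(c_0/2-\eta)/b}$, and fails if $\delta\le e^{-(c_0/2+\eta)/b}$.*

*(b) Every fixed point has $\bar\lambda<1$ if $\delta\ge e^{-(c_0-\eta)/b}$, and $\bar\lambda>1$ if $\delta\le e^{-(c_0+\eta)/b}$.*

**Theorem 2 (the formula).** *For the same $\eta$, $b$ and $\delta$, we have $\mathbb EQ\to0$ if $\delta\ge e^{-(c_0/2-\eta)/b}$, and $\liminf_N\mathbb EQ>0$ if $\delta\le e^{-(c_0+\eta)/b}$.*

The mechanism is as follows. Near the threshold the fields have a Cauchy tail, which extends up to size $1/\delta$. A perturbation travelling along a path performs a Cauchy flight, and the bias adds an attractive potential of order $b^2/|y|$. In the variable $b\ln|y|$ this becomes a harmonic oscillator on an interval. The two lines of Theorem 1 correspond to two boundary conditions at the origin. The same type of scaling is familiar from weakly supercritical scale-invariant potentials [11].

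Section II studies the fields, Section III proves Theorem 1, and Section IV proves Theorem 2. The longer estimates are in the appendices. Throughout, $b$ is small, $c$ and $C$ are positive constants, and $|w|$ is the mass of a measure $w$.

## II. The cavity fields

### A. Extremal boundary conditions

As in [3,4], we follow the largest and smallest fields that a boundary condition can produce. The extremes over feasible boundary values equal those over finite boundary fields. Since $\ell$ is increasing, they obey

$$H^\pm=-\sum_iJ_i\,y_i^{\mp J_i},\qquad y^\pm=\ell(h^\pm,h'^\pm),\qquad h^\pm=JH^{\pm J},\tag{3}$$

started from $H^\pm=\pm\infty$. The iterates are monotone. Gibbs uniqueness says that their two limits agree.

Call a stochastically ordered pair of laws on $\mathbb R$ that solves (3) a *bracket*. A fixed point is a bracket with equal ends. Every bracket lies between the two limits just described.

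**Lemma 1.** *The two limits form a bracket, called extremal. They have finite means, and $\mathbb P(|H^\pm|>t)\le Ct^{-1/4}$.*

The proof is in Appendix A. The laws lying between the two limits form a compact convex set preserved by (1). A fixed point therefore exists by Schauder's theorem.

Fix a bracket. With $\sigma_i=-J_0J_i$, we can write $h^\upsilon=\sum_i\sigma_iy_i^{\sigma_i\upsilon}$ for $\upsilon=\pm1$. Relative to uniform signs, $n$ such signs have density

$$\Omega=\mathbb E_J\prod_i(1-bJ\sigma_i)=1+b^2\Big(\sum_{i<i'}\sigma_i\sigma_{i'}-\sum_i\sigma_i\Big)+O(2^nb^4).\tag{4}$$

There is no remainder for $n\le2$. We write $\mathbb E_0$ for expectation with uniform signs $\sigma$.

The size of the fields is measured by

$$q(t)=\tfrac12\sum_\pm\mathbb P(|y^\pm|>t),\qquad \theta(t)=\sup_{0\le v\le t}\frac{1+v}{1+t}\,q(v).$$

The function $\theta$ is nonincreasing and $(1+t)\theta(t)$ is nondecreasing. We have $c(1+t)^{-1}\le\theta(t)\le C(1+t)^{-1/4}$.

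Let $\Sigma$ be the sum of the moduli of a Poisson number $n$ of summands $y_i^\pm$, and let $\Sigma'$ be the same sum without its largest term. Since $\theta(t/n)\le n\theta(t)$,

$$\mathbb E[2^n;\Sigma>t]\le C\theta(t),\qquad \mathbb E[2^n;\Sigma'>t]\le C\theta(t)^2,\qquad \mathbb P(y^\pm<-t)\le C\theta(t)^2.\tag{5}$$

### B. The linear response

We extend $T_j$ to brackets by taking in (2)

$$h=\sigma y+\sum_i\sigma_iy_i^{\sigma_i\upsilon_i},\qquad h'=h^{\upsilon'},\qquad\sigma=-J_0J.$$

Here $\upsilon'$ is a uniform sign, and $h'$ is independent of $h$. The signs $\upsilon_i$ are independent given their common mean, which is uniform on $[-1,1]$. For a fixed point nothing changes. In this setting $\Omega$ denotes the product of the densities (4) for $h$ and $h'$, and $\Sigma$ covers the summands of both, excluding $\sigma y$.

The *gap measure* $w(dy)=[\mathbb P(y^+>y)-\mathbb P(y^->y)]\,dy$ satisfies $w=wT_1$. To see this, write $\int F'dw=\mathbb EF(y^+)-\mathbb EF(y^-)$ and change the two arguments of $\ell$ one at a time. This produces the factor $2$ and the mixture $h^{\upsilon'}$. Then move the mean of the $\upsilon_i$ from $-1$ to $1$. The derivative of the Poisson expectation inserts one extra summand $\sigma y$, with $y$ integrated against $\gamma w$.

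More generally, consider finite positive measures $w,\mu$ with

$$w=z\,wT_j+\mu,\qquad 0<z\le1.\tag{6}$$

Put $1-\delta'=z(1-\delta)$ and

$$m=\int\theta(|y|)\,dw,\qquad M=\sup_yw([y,y+1]),\qquad \hat w(k)=\int\cos(ky)\,dw.$$

**Lemma 2.** *For $0\le k\le1$,*

$$\Gamma(k)\hat w(k)=b^2\mathcal N(\cos k\cdot)+\hat\mu(k)-\hat\kappa(k)+O(Mk^{5/4}).\tag{7}$$

*The terms have the following properties.*

- *$\Gamma(k)=1-(1-\delta')\mathbb E\cos k\tilde H$ for a symmetric random variable $\tilde H$.*
- *$\mathcal N$ is a linear functional on even bounded Lipschitz functions, of norm at most $C(m+|\mu|)$.*
- *$\kappa$ is a positive measure, zero if $j=1$, and $\hat\kappa(k)=|\kappa|+O(Mk^{1/4})$.*
- *If $j=2$ and $z\gamma\ge1/2$, then $w([-R,R])\le C_R|\kappa|$.*

*Proof.* For even $f$ put $R_f=p^jf(\ell(h,h'))-1_{\{\sigma=1\}}f(h)$. The event $\sigma=1$ has probability $(1-b^2)/2$. On it $J_0$ is uniform, so $h=y+\tilde H$ with $\tilde H$ symmetric. Hence

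$$T_jf(y)=(1-\delta)\mathbb Ef(y+\tilde H)+2\gamma\,\mathbb E_0R_f+2\gamma\,\mathbb E_0[(\Omega-1)R_f].$$

Define $\mathcal N(f)=2\gamma zb^{-2}\int\mathbb E_0[(\Omega-1)R_f]\,dw$. If $y>0$ and $\Sigma\le y/2$, then $R_f=O(e^{-y/2})$. By (4) and (5), positive $y$ therefore contribute $O(m)$.

For any $y$, the condition $\Sigma\le|y|/2$ forces either $\ell(h,h')>0$ or $p\le e^{-|y|/2}$. So $T_j1_{(-\infty,0]}(y)\le C\theta(|y|)$, and (6) gives

$$w((-\infty,0])\le C(m+|\mu|).\tag{8}$$

This completes the bound on $\mathcal N$.

Under $\mathbb E_0$, reversing all signs $\sigma$ and $\upsilon$ sends $(h,h',p)$ to $(-h,-h',1-p)$. Thus

$$\begin{aligned}2\mathbb E_0R_f={}&\mathbb E_0\big[p^j(f(h-\ln p)-f(h))+(1-p)^j(f(h+\ln(1-p))-f(h))\big]\\&-2(j-1)\,\mathbb E_0[p(1-p)f(h)].\end{aligned}$$

Define $\kappa$ by $\int f\,d\kappa=2\gamma z(j-1)\int\mathbb E_0[p(1-p)f(h)]\,dw$. For $f=\cos k\cdot$, the first integrand above is at most

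$$Ck\min(1,k(1+|h'|))\,e^{-|h-h'|/2}.$$

Integrating over $y$ first turns the exponential into $CM$. By Lemma 1 the minimum has mean $O(k^{1/4})$. This proves (7), and the same argument estimates $|\kappa|-\hat\kappa(k)$. The last assertion follows by keeping only the event that there are no summands. ∎

Taking $k=0$ in (7) gives

$$\delta'|w|+|\kappa|\le C(b^2m+|\mu|).\tag{9}$$

### C. Cauchy tails

Put $\psi(k)=\frac12\sum_\pm\mathbb E(1-\cos ky^\pm)$. Condition on $J_0$ and on the mean of the $\upsilon_i$. Then $\tilde H$ is compound Poisson, and each summand has either type $y^\pm$ with probability at least $\epsilon$. Unconditionally the two types are equally likely. For $\gamma\ge1/2$ it follows that

$$\Gamma\ge c(\delta'+\psi),\qquad \Gamma=\delta'+(1-\delta')\gamma\psi+O\big(\theta(1/k)^2\ln^2(2/k)\big).\tag{10}$$

**Lemma 3.** *Consider a bracket with $\delta=O(b^2)$ and gap measure $w$. Let $\tau=b^2m$, so that $\tau=0$ for a fixed point. There is $g\in[c,C]$ such that, for $1\le t\le e^{6/b}$ and $e^{-6/b}\le k\le c$,*

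$$\theta(t)\le C\big(t^{-1}+\sqrt{\tau/t}\big),\qquad |\hat w(k)|\le C\big(1+\sqrt{\tau/k}\big),$$

$$(\psi+\delta)^2=\delta^2+(g^2+o(1))k^2+O(\tau k).$$

*The $o(1)$ term vanishes uniformly as $b,k\to0$.*

The proof is in Appendix B.

## III. The uniqueness line and the stability line

### A. The limiting oscillator

Let $b\to0$ along a sequence, and let $w\ne0$ solve (6) with $e^{-4/b}\le\delta'=O(b^2)$. We allow two settings.

- **(G)** $w$ is the gap measure of a bracket with $\delta\ge e^{-3/(2b)}$. Here $j=z=1$ and $\mu=0$.
- **(F)** $T_j$ comes from a fixed point, $\mu$ is a point mass at some $y_*$, and $\tau=0$.

Set $X=1/\max(\delta',\tau)$. Then rescale $w$ and $\mu$ so that $m+|\mu|/b^2=1$. Let $\omega=\sqrt{12}/\pi$, so that $\pi/\omega=c_0$.

**Proposition 4.** *Along a subsequence, $b\ln X\to L$ and $b\ln(1+|y_*|)\to s_*\in[0,\infty]$. There are a continuous $\rho\ge0$ on $[0,L]$ and constants $\alpha_0,\alpha_1\ge0$ with*

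$$\rho(s)=\omega^2\int_0^L(L-s\vee s')\rho(s')\,ds'+\alpha_1(L-s\vee s_*)_+-\alpha_0(L-s).\tag{11}$$

*If $j=1$ then $\alpha_0=0$, and if $j=2$ then $\rho(0)=0$. We have $\alpha_1=0$ exactly when $|\mu|/b^2\to0$. In that case $L>0$ and $\rho\not\equiv0$.*

The proof is in Appendix C. Equation (11) says that $\rho''+\omega^2\rho$ is minus a point mass $\alpha_1$ at $s_*$, and that $\rho(L)=0$.

### B. Proof of Theorem 1

Put $\Theta_d=\|T_j^d1\|_\infty$ and $\Lambda_j=\lim\Theta_d^{1/d}$. Then $\Theta_d\ge\Lambda_j^d$ and $\bar\lambda\le\Lambda_2$. In each of the next three paragraphs we suppose that the claim fails along a sequence $b\to0$.

*Uniqueness.* Suppose that $\delta\ge e^{-(c_0/2-\eta)/b}$ and that the extremal bracket has a nonzero gap. By (9), $\delta=O(b^2)$, so we are in setting (G). Then $\rho=\rho(0)\cos\omega s$ is nonzero and vanishes at $L$. This forces $L\ge c_0/2$, whereas $X\le1/\delta$ gives $L\le c_0/2-\eta$.

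*Stability.* Suppose that $\delta\ge e^{-(c_0-\eta)/b}$ and $\Lambda_2\ge1$. The norm of $f=\sum_dz^dT_2^d1$ diverges as $z\uparrow1/\Lambda_2$, because $zT_2f=f-1\le(1-1/\|f\|_\infty)f$. So we can choose $z$ and a point mass $\mu$ such that $w=\sum_dz^d\mu T_2^d$ has $|\mu|\le b\delta|w|$. By (9), $|\mu|=O(b^3m)$ and $\delta'=O(b^2)$. Proposition 4 gives a nonzero multiple of $\sin\omega s$ vanishing at $L\le c_0-\eta$, which is impossible. Hence $\bar\lambda\le\Lambda_2<1$.

*Growth.* Suppose that $\delta\le e^{-(jc_0/2+\eta)/b}$ and $\Lambda_j\le1$. Put $L=(jc_0+\eta)/2$ and choose $z<1$ so that $\delta'=e^{-L/b}$. Place $\mu$ at $e^{L/(2b)}$ and take $w=\sum_dz^d\mu T_j^d$. In (11) we have $\rho'(0)=0$ if $j=1$, and $\rho(0)=0$ if $j=2$. Test the differential equation against $f=\cos(\pi s/2L)$ or $f=\sin(\pi s/L)$, respectively:

$$\big(\omega^2-(j\pi/2L)^2\big)\int_0^Lf\rho=-\alpha_1f(L/2).$$

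The prefactor on the left is positive, so $\alpha_1=0$ and $\rho\equiv0$. This contradicts Proposition 4. Hence $\Lambda_j>1$.

It remains to turn $\Lambda_j>1$ into the statements of the theorem.

**Lemma 5.** *For a fixed point with $1<\beta_0<\Lambda_j$, there are $c>0$ and infinitely many $d$ such that*

$$\Theta_i\le\Theta_d\beta_0^{i-d}\quad(i\le d),\qquad T_j^d1(y)\ge ce^{-j|y|}\Theta_d.$$

*Proof.* Along a path, $e^{y_d}$ is a Möbius function of $e^y$ with nonnegative coefficients. So $\ln|\partial y_d/\partial y|$ is 1-Lipschitz, and $\ln T_j^d1$ is $j$-Lipschitz.

As $|y|\to\infty$, a path keeps a nonzero weight only if all its signs $\sigma$ after the first equal $1$. Thus $\limsup_{|y|\to\infty}T_j^r1\le2\gamma(1-\delta)^{r-1}<3$, and for each $r$ there is $R$ with

$$T_j^r1\le3\quad\text{outside }[-R,R].\tag{12}$$

Choose $r$ with $\beta_0^r>6$, and take $d\ge r$ at which $\Theta_d/\beta_0^d$ sets a record. Outside $[-R,R]$ we have $T_j^d1\le3\Theta_{d-r}<\Theta_d/2$. The supremum is therefore attained in $[-R,R]$, and the Lipschitz bound finishes the proof. ∎

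For $j=2$ this gives $\bar\lambda=\Lambda_2>1$, which completes (b).

For $j=1$, let $V(y)=e^y/(1+e^y)^2$. The sequence $T_1^dV(0)$ is unbounded. Otherwise (12) would give $T_1^{d+r}1(0)\le3T_1^d1(0)+C_r$ for every $r$, contradicting Lemma 5. Fix $d$ with $T_1^dV(0)>2$.

Iterate (3) from $y^\pm=y\pm1$. The gap measures satisfy $w_{n+1}=w_nT_1^{(n)}$, where $T_1^{(n)}$ is built from the $n$th iterate, and they are nonzero. If uniqueness held, these iterates would converge to the fixed point. The Möbius form shows that $\ln(V(y_d)|\partial y_d/\partial y|)$ is 1-Lipschitz in $y$, and $V(y)\le e^{-|y|}$. So $\int V\,dw_{n+d}\ge2\int V\,dw_n$ for all large $n$. This is impossible, because $w_n$ has density at most 1. This completes (a). ∎

## IV. Replica symmetry of the random formula

The first half of Theorem 2 follows from Theorem 1(a). With high probability, the depth-$d$ neighbourhood of a random variable is a tree that misses a second random variable. Their covariance is then at most the largest effect of a boundary condition at depth $d$.

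For the second half we show that instability rules out replica symmetry. This implication is known under symmetry and convexity assumptions [5], and the argument below uses neither. A very noisy copy of a solution carries little information, but instability amplifies it enough to reveal clauses of the formula. The amplifier is the linear estimator used in tree reconstruction [8,9]. The final count is in the spirit of the entropy inequalities of [10].

### A. Amplification on the tree

Take a fixed point with $\Lambda_2>1$. Choose $\beta_0<\Lambda_2$ and $\zeta>0$ such that $\beta=(1-\zeta)\beta_0>1$ and $(1-\zeta)\Lambda_2<\beta^2$. Mark each clause independently with probability $\zeta$. Let $S_i(v)$ be the set of variables at distance $i$ from $v$ through unmarked clauses.

Let $d-1$ be one of the integers of Lemma 5, and put

$$A_0=1,\qquad A_i=2\gamma(1-\zeta)^i\Theta_{i-1},\qquad A=A_d.$$

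Then $1\le A_i\le CA\beta^{i-d}$ for $i\le d$, and $\sum_iA_i\beta^{-2i}<\infty$. Also $A\to\infty$ with $d$. Constants in this subsection do not depend on $d$.

Let $D_{vu}=\langle x_u\mid x_v=1\rangle-\langle x_u\mid x_v=0\rangle$. Given two independent solutions $x,x'$ and independent standard Gaussians $Z_u$, define

$$Y_u=x_u-x'_u+\sqrt A\,Z_u,\qquad \xi_v=\sum_{u\in S_d(v)}D_{vu}Y_u.$$

Let $B_v$ be $\xi_v/(KA)$ clipped to $[-1,1]$, where $K$ is chosen below. Brackets now also average over $Z$.

Consider a tree rooted at $v$. There $D$ is multiplicative along paths, with a factor $\pm p$ for each clause. For a nonnegative function $\Psi_u$ of the subtree below $u$, the Mecke formula for Poisson processes gives

$$\mathbb E\sum_{u\in S_i(v)}D_{vu}^2\Psi_u\le A_i\,\mathbb E\Psi.\tag{13}$$

Put $W_{v,i}=\sum_{u\in S_i(v)}D_{vu}^2$, where for a vertex other than the root only descendants are counted. Lemma 5 and the atom of $y$ at $\ln2$ give $\mathbb EW_{v,d}\ge cA$. Group pairs of descendants by their last common variable, and use $D^4\le D^2$:

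$$\mathbb EW_{v,i}^2\le A_i+C\sum_{r<i}A_rA_{i-r-1}^2\le CA^2\beta^{2(i-d)}.\tag{14}$$

Condition on $x_v=1$ and $x'_v=0$. Then $\xi_v$ has mean $W_{v,d}$. Reveal the solutions one clause at a time, moving away from $v$. The conditional mean is linear in the revealed frontier, with coefficients $\pm D_{vu}W_{u,d-i}$ for $u\in S_i(v)$. The conditional variance is therefore at most

$$AW_{v,d}+2\sum_{i=1}^d\sum_{u\in S_i(v)}D_{vu}^2W_{u,d-i}^2.$$

By (13) and (14), the conditional second moment of $\xi_v$ has expectation at most $CA^2$. The clipped value of $t$ is at least $t-t^2$. So $\Delta_v=\langle B_v\mid x_v=1,x'_v=0\rangle$ satisfies $\mathbb E\Delta_v\ge c/K-C/K^2$, which is positive for a large fixed $K$.

Exchanging the two solutions shows that $\langle B_v\mid x_v,x'_v\rangle=\Delta_v(x_v-x'_v)$. For the first two variables of a marked clause, the Markov property then gives

$$\langle B_{v_1}B_{v_2}\rangle=2\,{\rm Cov}(x_{v_1},x_{v_2})\,\Delta_{v_1}\Delta_{v_2}.$$

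The three subtrees of the clause are independent, and the covariance is bounded away from zero when their fields are bounded. Hence there is $c_1>0$, independent of $d$, with

$$\mathbb P\big(|\langle B_{v_1}B_{v_2}\rangle|>2c_1\big)>4c_1.\tag{15}$$

### B. The information bound

Let $\delta\le e^{-(c_0+\eta)/b}$, and suppose that $\mathbb EQ\to0$ along a subsequence. By [1] the formula is satisfiable with probability bounded below. Let $\nu_N$ be the empirical law of the log-odds of its variables.

**Lemma 6.** *Conditionally on satisfiability, along a further subsequence:*

*(i) $\nu_N$ converges in distribution to a random fixed point $\nu$.*

*(ii) Jointly with $\nu_N$, the depth-$d$ neighbourhood of a uniform clause, with the law of a solution on it, converges to the Poisson tree with independent $\nu$-fields on its last level.*

*(iii) The restrictions of a solution to the neighbourhoods of two independent uniform variables are asymptotically independent.*

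The proof is in Appendix D. Choose a fixed point in the support of $\nu$. It has $\Lambda_2>1$ by Section III. Take $d$ so large that $A>100/(c_1^3\zeta\gamma)$. With these parameters, (15) persists for all nearby laws.

Define $B_v$ on the formula in the same way, with each $D_{vu}$ rounded to a sufficiently fine finite grid. By Lemma 6, the following event $\mathcal E$ has probability bounded below: the formula is satisfiable, and at least $c_1\zeta\gamma N/3$ marked clauses have $|\langle B_{v_1}B_{v_2}\rangle|>c_1$.

Draw $n$ independent copies of $Y$, and compare two joint laws.

- Under $\mathbb P^*$, the formula is conditioned on $\mathcal E$, and the rounded coefficients and the $Y$'s are as above.
- Under $\mathbb P^0$, the formula is unconditioned. The coefficients, indexed by pairs at unmarked distance $d$, are uniform on the grid. The $Y$'s are pure noise.

There are $O_d(N)$ coefficients on average, and each Gaussian is shifted by at most 1. The relative entropy thus satisfies

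$${\rm KL}(\mathbb P^*\|\mathbb P^0)\le C_dN+\frac{nN}{2A}.$$

Call a pair $(v,v')$ *good* if the average of $B_vB_{v'}$ over the $n$ copies exceeds $c_1/2$ in modulus. Let $F$ be the fraction of good pairs. Let $U$ count the marked clauses whose first two variables form a good pair.

Goodness depends only on the unmarked clauses, the coefficients and the $Y$'s. Given these, $U$ is Poisson with mean $\zeta\gamma NF/3$ under $\mathbb P^0$. The variational formula for relative entropy gives, for every $t>0$,

$$t\,\mathbb E^*U-(e^t-1)\frac{\zeta\gamma N}3\,\mathbb E^*F\le C_dN+\frac{nN}{2A}.$$

Take $t=nc_1^2/32$. Since $\langle B_v\rangle=0$, Lemma 6(iii) and Hoeffding's inequality give $\mathbb E^*F\le2e^{-t}+o(1)$. For large $n$, Hoeffding's inequality also gives $\mathbb E^*U\ge c_1\zeta\gamma N/6$. Divide by $nN$, let $N\to\infty$, and then let $n\to\infty$. We obtain $c_1^3\zeta\gamma/192\le1/(2A)$, contrary to the choice of $d$. This proves Theorem 2. ∎

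## V. Discussion and conclusions

For small bias, the stability line does not merge with the satisfiability threshold. Its distance from the threshold vanishes faster than any power of $b$. On the exponential scale, this distance is the square of the distance at which uniqueness ends.

This suggests why the lines appeared to merge in [1]. The expression $e^{-c_0/b}$ is about $2\times10^{-4}$ at $\epsilon=0.33$, and $7\times10^{-7}$ at $\epsilon=0.4$. These numbers are only indicative, since the theorems are asymptotic and give no explicit $b_0$.

Theorem 2 also shows that, for small $b$, the short-clause heuristic succeeds in a window where replica symmetry is broken. The window has width $\exp(-\Theta(1/b))$, and we have determined its exponent within a factor of two. We expect replica symmetry to persist up to the stability line on this scale, but have not proved it.

## Appendix A: Proof of Lemma 1

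Work with the two monotone limits, which may be infinite. Put

$$\phi(s)=1-e^{-\lambda s_+},\quad P(t)=\mathbb P(h^+>t),\quad u=\mathbb E\phi(h^+),\quad v=\mathbb E\phi(h^+\wedge h'^+).$$

The laws of $h^+$ and $-h^-$ are mixtures of the same two laws, with the weights $\epsilon$ and $1-\epsilon$ exchanged. So $\mathbb P(-h^->t)\le(1+Cb)P(t)$. Since $\max\le\ell\le\max+\ln2$,

$$\mathbb E\phi(y^+)\le2u-v+\lambda,\qquad \mathbb E\phi(-y^-)\le(1+Cb)v.$$

The field $h^+$ is a sum of terms $y^+$ and $-y^-$, with mean rates $\gamma(1-b^2)/2$ and $\gamma(1+b^2)/2$. Replace each term by its positive part. Apply the Laplace transform of a Poisson sum, and Jensen's inequality over $J_0$. Doing this at finite depth and passing to the limit gives $-\ln(1-u)\le(1-\delta)(u+\lambda+Cbv)$. Hence

$$\delta u+u^2/2\le\lambda+Cbv.\tag{A1}$$

With $\lambda=1/t$ this yields

$$P(t)^2\le C/t+Cb\int_0^\infty e^{-s}P(st)^2ds.$$

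The finite quantity $I_R=\sup_tP(t)^2\min(t,R)^{1/2}$ therefore satisfies $I_R\le C+CbI_R$. So it is bounded uniformly in $R$, and $P(t)\le Ct^{-1/4}$. Since $H^-\le H^+$, both limits are finite and satisfy (3).

Finally, $P(t)\to0$ gives $v\le\delta u+C_\delta\lambda$. By (A1), $u/\lambda$ stays bounded as $\lambda\to0$, so the means are finite. ∎

## Appendix B: Proof of Lemma 3

Write $\theta_k=\theta(1/k)$ and $\lambda_k=\ln(2/k)$. For a summand $y$ put $a=\min(1,k|y|)$, and let $a'$ be an independent copy. Integrating the tails gives

$$\mathbb Ea\le C\theta_k\lambda_k,\quad \mathbb Ea^2\le C\theta_k,\quad \mathbb E(a\wedge a')\le C\theta_k,\quad \mathbb E(a\wedge a')^2\le C\theta_k^2\lambda_k.\tag{B1}$$

By (5) these bounds also hold for Poisson sums. The last two also hold with $a1_{\{y<0\}}$ in place of $a\wedge a'$.

Let $\phi(s)=1-\cos ks$ and $\phi_\pm(s)=\phi(s)1_{\{\pm s>0\}}$. Let $S=\sum_i\sigma_iy_i^{\sigma_i}$ with uniform signs. Then

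$$\mathbb Ee^{ikS}=e^{-\gamma(\psi-i\chi)},\qquad\chi=k\hat w(k)/2.$$

The variables $h^+$ and $-h^-$ are the same sum with sign densities $\Omega(\sigma)$ and $\Omega(-\sigma)$. We evaluate $2\psi=\sum_\pm\mathbb E\phi(y^\pm)$ in three steps.

*From $\ell$ to the maximum.* We have

$$|\phi(\ell(h,h'))-\phi(h\vee h')|\le Ck\big(k+\min(1,k|h|,k|h'|)\big).$$

So, in the expectation of this difference, replacing $h^\pm$ by $\pm S$ costs $O(b^2\theta_k^2)$. For two copies of $S$ put $\bar S=(S+S')/2$, $r=|S-S'|/2$ and $e=\ln(1+\exp(-2r))$. The sum of the two differences is then

$$2\,\mathbb E\big[\cos k\bar S\,(\cos kr-\cos k(r+e))\big]=g^2k^2+O(k^{9/4}),\qquad g^2=\mathbb E(2re+e^2).$$

The integrand defining $g^2$ is bounded, and the atom $S=S'=0$ gives $g\ge c$.

*From the maximum to one field.* Use the identity

$$\phi(h\vee h')=\phi_+(h)+\phi_+(h')-\phi_+(h\wedge h')+\phi_-(h\vee h').$$

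Summed over $\pm$, the last two terms cancel when $h^\pm$ is replaced by $\pm S$. By (4) and (B1), their total is $O(b^2\theta_k^2\lambda_k)$.

*From one field to $S$.* We claim that

$$\sum_\pm\mathbb E\phi_+(h^\pm)=(1-b^2)\mathbb E\phi(S)+O(b^2\theta_k^2\lambda_k).\tag{B2}$$

For a bounded $\Phi$, its mean at a Poisson sum with summands $U_i$ is $\sum_n(\gamma^n/n!)\,\mathbb E\,\nabla_{U_1}\cdots\nabla_{U_n}\Phi(0)$. Here $\nabla_U\Phi(s)=\Phi(s+U)-\Phi(s)$.

Apply this to $\mathbb E\phi_+(h^+)-(1-b^2)\mathbb E\phi_+(S)$. The $n$th term has the coefficient $\Omega-1+b^2$ under $\mathbb E_0$. For $n=1,2$ this coefficient equals $b^2\prod_i(1-\sigma_i)$. These two terms therefore vanish unless some $y_i$ is negative.

Any second difference of $\phi_+$ is at most $Caa'$. Thus the first two terms are bounded by $Cb^2\mathbb E[a^2;y<0]$ and $Cb^2\mathbb E[a;y<0]\,\mathbb Ea$. For $n\ge3$ the difference is at most $C2^n(a_1\wedge a_2)a_3$, and the coefficient is $O(2^nb^2)$. By (B1) the total is $O(b^2\theta_k^2\lambda_k)$. The term with $h^-$ is treated in the same way, using $\phi_-(S)$. This proves (B2).

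Combine the three steps and expand $e^{-\gamma(\psi-i\chi)}$ to second order. We have $(1-b^2)\gamma=1-\delta$, $\psi\le C\theta_k$ and $b^2\lambda_k=O(b)$. Hence

$$\psi^2+2\delta\psi=g^2k^2+\chi^2+o(\theta_k^2+\chi^2).\tag{B3}$$

The gap measure has $M\le1$, so (7) and (10) give $|\chi|(\psi+\delta)\le C(\tau k+k^{9/4})$. If $|\chi|\le2(\psi+\delta)$, this bounds $\chi^2$. Otherwise (B3) gives $\chi^2=o(\theta_k^2)$. In both cases

$$\chi^2\le C(\tau k+k^{9/4})+o(\theta_k^2),\qquad \psi^2\le C(k^2+\tau k)+o(\theta_k^2).\tag{B4}$$

Averaging the cosine over $4/t\le k\le8/t$ shows that $q(t)$ is at most twice the maximum of $\psi$ on this range. Consequently

$$(1+t)^2q(t)^2\le C(1+\tau t)+\tfrac12(1+t)^2\theta(t)^2\qquad(t\le e^{6/b}).$$

Taking the supremum over smaller $t$ proves the bound on $\theta$. Substituting it into (B4) and (B3) proves the rest. ∎

## Appendix C: Proof of Proposition 4

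Put $k_*=b^{-1/2}/X$.

*Step 1: large fields and low frequencies.* We claim that $k_*=O(b^{3/2})$ and that, after rescaling,

$$\int_{|y|>X}\theta\,dw=O(b),\qquad \int_0^{k_*}|\hat w|\,dk=O(b^{3/2}).\tag{C1}$$

If $X=1/\delta'$, this follows from (9) and $\theta(X)\le C/X$.

Otherwise we are in setting (G) with $X=1/\tau$. Before rescaling, $w$ has density at most $2\theta$. Also $|w|\le C\tau/\delta$ by (9), and $\theta(\delta^{-4})\le C\delta$. Lemma 3 gives

$$m\le C\int_0^{\delta^{-4}}\theta^2+C\tau\le C+C\tau/b=C+Cbm.$$

So $\tau=O(b^2)$. The same estimate on $|y|>1/\tau$ gives $C\tau/b=Cbm$. For the second integral use Lemma 3 on $k\ge\delta^4$, and $|\hat w|\le|w|$ below that. The result is $O(b^{-1/2}\tau)=O(b^{3/2}m)$, as claimed.

*Step 2: the bound $M=O(b)$.* By Lemma 3 and (10), $\Gamma\ge ck$ for $k_*\le k\le c$. Moreover $\Gamma=(g+o(1))k$ as $k\to0$ in this range. In setting (F) we have $\Gamma\ge c(\delta'+k)$ for all $k\le c$.

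Let $K_t\ge0$ be the Fejér kernel with Fourier transform $(1-t|k|)_+$. Then $w([y_0,y_0+1])$ is at most $Ct$ times the integral of $K_t(y-y_0)+K_t(y+y_0)$ against $w$. Evaluate this integral by (7), using (C1) for $k<k_*$ in setting (G).

The function $\hat\kappa/\Gamma$ is the transform of a positive measure, by the geometric series for $1/\Gamma$. It can therefore be dropped in an upper bound. We obtain $M\le Ctb+CMt^{-1/4}$, and a large fixed $t$ gives $M=O(b)$.

Pass to a subsequence along which $g$, $|\kappa|/b^2$ and $|\mu|/b^2$ converge. We may also assume that the image of $1_{\{1\le y\le X\}}w(dy)/y$ under $s=b\ln y$ converges. Since $M=O(b)$, the limit is $\rho(s)ds$ with $\rho$ bounded.

Call $y$ *regular* if $1/b\le y\le1/k_*$. By (C1), (8) and $M=O(b)$, the measure $\theta w$ has mass $o(1)$ outside the regular range. In particular $m\le C\int\rho+o(1)$. This shows that $L>0$ and $\rho\not\equiv0$ when $|\mu|/b^2\to0$. If $L=0$ there is nothing more to prove, so assume $L>0$.

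*Step 3: the potential.* For regular $y$, Lemma 3 gives $y\psi(k/y)\to gk$ for each $k>0$. Convergence of infinitely divisible laws implies convergence of their Lévy measures, so

$$y\,q(ty)\to\frac{2g}{\pi t}\qquad(t>0).\tag{C2}$$

Let $f(y)=f_0(b\ln(1+|y|))$ with $f_0$ bounded and Lipschitz. We show that

$$\mathcal N(f)\to\frac{6g}\pi\int_0^Lf_0\rho\,ds.\tag{C3}$$

Take a regular $y$ and a small $\varsigma>0$. By (5) and (C2), the following events have total weight $(O(\varsigma)+o(1))q(y)$, even with the factor $2^n$:

- $\Sigma'>\varsigma y$;
- the largest summand has modulus within $2\varsigma y$ of $y$, or above $y/\varsigma$;
- some $y_i$ is below $-\varsigma y$.

Outside these events, $R_f=O(e^{-\varsigma y})$ unless exactly one $y_i$ exceeds $y$. Such a summand occurs at rate $\gamma q(y)$ in each of $h$ and $h'$, with a uniform sign under $\mathbb E_0$.

If it lies in $h$ and has sign $\sigma_1$, then $R_f=\frac12(\sigma_1-\sigma)f(y)+o(1)$. If it lies in $h'$ and has sign $\sigma'$, then $R_f=-\frac12(\sigma+\sigma')f(y)+o(1)$. In (4) all the other signs average out. The two cases contribute

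$$\mathbb E_0\big[(\sigma\sigma_1-\sigma-\sigma_1)\tfrac12(\sigma_1-\sigma)\big]=0,\qquad \mathbb E_0\big[\tfrac12(\sigma+\sigma')^2\big]=1.$$

Letting $\varsigma\to0$, positive $y$ contribute $2\int_{y>0}fq\,dw+o(1)$ to $\mathcal N(f)$.

For $y<0$ and $\Sigma\le|y|/2$, we have $R_f=-\sigma f(y)+O(b+e^{-|y|/2})$. Since $\mathbb E\sigma=-b^2$, negative $y$ contribute $2\int_{y<0}f\,dw+o(1)$.

To evaluate this last integral, use (6) and the same list of cases. Starting from a regular $y$, a negative output with non-negligible weight requires a large summand in $h'$ and $\sigma=\sigma'=-1$. Thus $T_j(f1_{(-\infty,0)})(y)=(\frac12f(y)+o(1))q(y)$, and $\int_{y<0}f\,dw=\frac12\int_{y>0}fq\,dw+o(1)$.

In total $\mathcal N(f)=3\int_{y>0}fq\,dw+o(1)$. Together with (C2), this is (C3).

*Step 4: inversion.* Let

$$W(t)=\int K_t\,dw=\frac1\pi\int_0^{1/t}(1-kt)\hat w(k)\,dk.$$

Since $\int_0^\infty K_t(y)\,dt/t=1/(2|y|)$, the function $2W(e^{s/b})/b$ converges weakly to $\rho$ on $(0,L)$.

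Suppose $t\ge C$ and $b\ln t\to s<L$. Uniformly in $y$,

$$b\int_{k_*}^{1/t}(1-kt)\frac{\cos ky}{\Gamma(k)}\,dk=\frac1g\big(L-s\vee b\ln(1+|y|)\big)_++o(1).$$

Indeed $\Gamma$ may be replaced by $gk$, and the cosine integral cuts off at $k\approx1/|y|$. The left side and the main term on the right both have Lipschitz constant $O(b)$ in $y$.

Insert (7) into $W$, and use (C1), (C3) and $\hat\kappa=|\kappa|+O(bk^{1/4})$. We find that $2W(t)/b$ equals the right side of (11) up to $o(1)+O(t^{-1/4})$, with

$$\omega^2=\frac2{\pi g}\cdot\frac{6g}\pi=\frac{12}{\pi^2},\qquad \alpha_0=\lim\frac{2|\kappa|}{\pi gb^2},\qquad \alpha_1=\lim\frac{2|\mu|}{\pi gb^2}.$$

Taking $t=e^{s/b}$ proves (11) almost everywhere, and we choose the continuous version of $\rho$.

Finally let $j=2$ and keep $t$ fixed. Lemma 2 and (9) give $W(t)\le C_Rb^2+Cbt/R$ for every $R$. So $W(t)/b\to0$, and $\rho(0)=O(t^{-1/4})$. Since $t$ is arbitrary, $\rho(0)=0$. ∎

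## Appendix D: Proof of Lemma 6

This is the usual cavity argument; see [7] for soft constraints.

The log-odds of a variable with a tree-like neighbourhood lies between its two extremal fields. So Lemma 1 makes $\nu_N$ tight, and we pass to a convergent subsequence.

For two independent solutions put $R=N^{-1}\sum_i(x_i-\langle x_i\rangle)(x'_i-\langle x_i\rangle)$. For $r\ge2$, the mean square of the centred joint moment of $r$ uniform variables is $\langle R^r\rangle\le\langle R^2\rangle=Q$. Any fixed number of uniform variables are therefore asymptotically independent in a uniform solution.

Explore the neighbourhoods in question, condition on their shape being a given forest, and delete its clauses. What remains is the ensemble conditioned on the interior variables being isolated, and the boundary variables are uniform among the others. The conditioning event has probability bounded below, so tightness and asymptotic independence still hold.

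Whenever the remainder is satisfiable, the boundary values thus have asymptotically a product law, with fields sampled from its empirical law. Under this product law the total weight of the solutions of the forest is bounded away from zero in probability. Restoring the clauses therefore preserves satisfiability with high probability. It also produces the tree measure, up to $o(1)$ in total variation, and this measure factorizes over the trees of the forest.

Including one more uniform variable shows that restoring the clauses changes the empirical law by $o(1)$. The frequencies of neighbourhood shapes concentrate, so the shape is asymptotically independent of $\nu_N$ and of satisfiability. This proves (ii) and (iii).

Finally, take depth one around a uniform variable. Given $\nu$, its limiting log-odds is both a sample of $\nu$ and a sample of the image of $\nu$ under (1). So $\nu$ is almost surely a fixed point. ∎
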